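# Learning under a Changing Incompleteness Process: A Characterisation of Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which assumptions about an incompleteness process allow the distribution of the complete data to be learnt when the process may change from one unit of a sample to the next. Call an assumption *general* if it admits missingness completely at random and is unaffected by recoding, reordering, splitting or adding variables. We prove that a general assumption makes the distribution learnable if and only if it implies missingness at random, or implies that the complete records are a random subsample. For the distributions of single variables two more cases arise, and both amount to discarding data. On a fixed domain, we prove that coarsening at random is, up to known weights, the only untestable assumption that permits learning, and that a graphical assumption permits it exactly when an associated graph is acyclic.

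## 1. Introduction

Suppose that facts $Y^1,Y^2,\dots$ are drawn independently from an unknown distribution $P$, and that an *incompleteness process* (IP) hides part of each fact. What must we know about the IP in order to learn $P$?

If we know nothing, even an infinite sample gives only bounds (Manski, 2003). If the data are *missing at random* (MAR; Rubin, 1976), or more generally *coarsened at random* (CAR; Gill et al., 1997), then $P$ can be learnt. The *conservative inference rule* of Zaffalon and Miranda (2009) combines these two states of knowledge. Their paper ends by asking for assumptions that are easier to defend than CAR, give stronger conclusions than ignorance, and are not tied to a particular domain.

Statistics appears to offer many candidates. The complete-case missing value restriction (Little, 1993), permutation missingness (Robins, 1997), itemwise conditionally independent nonresponse (Sadinle & Reiter, 2017), pattern graphs (Chen, 2022) and many missingness graphs (Mohan et al., 2013) all identify $P$ without MAR. But they take every unit to be treated by the same mechanism. Zaffalon and Miranda (2009, Section 5.2.2) dispute precisely this premise: an IP usually reflects human behaviour, which varies even when the population does not. The premise matters.

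**Example 1** Two medical tests $Y_1,Y_2\in\{-1,1\}$ are independent and equally likely to be positive or negative. One doctor records each result with probability $0.9$ if the *other* is positive and $0.1$ otherwise, making the two decisions independently. A second doctor exchanges these probabilities. Each doctor follows a model known to identify $P$ (Mohan et al., 2013).

Now let patients see either doctor with equal probability, without our knowing which. Write $R_j=1$ if test $j$ is recorded and $R_j=-1$ otherwise. The probability of a pattern is $(1+0.64R_1R_2Y_1Y_2)/4$. The records are distributed exactly as if the tests agreed in 82% of patients and each result were lost on the toss of a fair coin. $\diamond$

We therefore ask which assumptions keep their force when the mechanism may change between units. We give three classifications.

- Among general assumptions, only two kinds make $P$ learnable: those that imply MAR, and those that justify deleting all incomplete records. We also classify the assumptions that make marginal distributions learnable (Theorem 1).
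- Among untestable assumptions, on any finite domain, only CAR with known weights makes $P$ learnable (Theorem 2).
- Among graphical assumptions, the learnable ones are singled out by an acyclicity condition, and they become MAR when each record is cut at its first missing value (Theorem 3).

Section 2 gives the setting. Section 3 states and discusses the main result. Section 4 treats assumptions on a fixed domain, and Section 5 derives the main result. A technical lemma is proved in Appendix A.

## 2. The Basic Setting

### 2.1 Facts, Observations and Mechanisms

A *domain* is a finite set $\mathcal Y$ of facts with a family $\mathcal W$ of nonempty subsets of $\mathcal Y$, the observations, that includes all singletons. A *mechanism* $K$ assigns to each $y$ a mass function $K(\cdot|y)$ on the observations containing $y$. It is *positive* if $K(w|y)>0$ whenever $y\in w$. A mass function $P$ is *positive* if it has full support. The law of the observation is
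$$PK(w):=\sum_yP(y)K(w|y).$$

In a *missing-data domain*, $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$ with every $|\mathcal Y_i|\ge2$. An observation hides a set $H\subseteq[n]:=\{1,\dots,n\}$ of variables and reports the values $y_O$, where $O:=[n]\setminus H$. We then write $K(H|y)$. The mechanism is *missing completely at random* (MCAR) if it does not depend on $y$.

### 2.2 Changing Processes

An *assumption* $\mathcal A$ is any collection of mechanisms, on one domain or on several. On each domain, $\overline{\mathcal A}$ denotes its closed convex hull.

Fix a domain. Unit $i$ is treated by an unknown $K_i\in\mathcal A$, independently of the other units, so the observations $W^i$ are independent with laws $PK_i$. This is the 'IID+ID' model of Zaffalon and Miranda (2009). The sequence $(K_i)$ is *regular* if
$$\liminf_{N\to\infty}\frac1N\sum_{i\le N}K_i(w|y)>0\quad\text{whenever }y\in w.$$

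**Definition 1** A continuous quantity $\psi(P)$ is *learnable* under $\mathcal A$ if some estimators $\hat\psi_N(W^1,\dots,W^N)$ converge to it in probability for every positive $P$ and every regular sequence in $\mathcal A$. Positive mass functions $P,P'$ are *confounded* if $PK=P'K'$ for some positive $K,K'\in\overline{\mathcal A}$.

We demand success only under positivity, so none of our negative results is caused by a shortage of complete records or by zero probabilities.

**Lemma 1**

1. Let $P$ and $K\in\overline{\mathcal A}$ be positive, and let $F_N$ be events determined by $W^1,\dots,W^N$. If $\liminf_N\Pr(F_N)\ge\beta$ under $P$ for every regular sequence, then the same holds for independent observations with law $PK$.
2. A continuous quantity is learnable if and only if it takes equal values on every confounded pair.

### 2.3 General Assumptions

An assumption that is not tied to a domain should not depend on how the data table is laid out.

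**Definition 2** An assumption $\mathcal A$ on missing-data domains is *general* if $\overline{\mathcal A}$ contains all MCAR mechanisms and is closed under the following operations.

- **(G1) Recoding.** Given maps $f_i:\mathcal Y_i'\to\mathcal Y_i$, replace $K$ by $K(H|f_1(y_1'),\dots,f_n(y_n'))$.
- **(G2) Reordering.** Permute the variables.
- **(G3) Splitting.** Regard a variable with values in a product space as two variables that are always hidden or shown together.
- **(G4) Adding.** Append a variable that the mechanism ignores, and that is either always shown or always hidden.

These operations are affine and continuous, so it suffices that they map $\mathcal A$ into its closure. One part of our theorem uses a further operation.

- **(G5) Deleting.** Remove a variable that the mechanism ignores, summing over its being hidden or shown.

**Example 2** Total ignorance and MAR are general. So is the assumption that $K(H|y)\le\rho K(H|y')$ for all $H,y,y'$, with $\rho\ge1$ fixed. So is the complete-case missing value restriction (CCMV), which says that
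$$K(H|y)=\varphi_H(y_O)K(\emptyset|y)$$
for some non-negative functions $\varphi_H$. It is preserved by (G1)–(G3) and by appending a variable hidden independently with probability less than one, and (G4) follows in the limit. $\diamond$

## 3. The Classification

We need four properties of mechanisms. Let $t\ge1$.

- **MAR:** $K(H|y)$ does not depend on $y_H$, for any $H$.
- **CC** (complete cases): $K(\emptyset|y)$ does not depend on $y$.
- **AC$_t$** (available cases): for every set of at most $t$ variables, the probability that they are all shown does not depend on $y$.
- **SR$_t$** (sparse records): $K(H|y)$ does not depend on $y_H$ when $|O|\le t$, and does not depend on $y$ at all when $|O|\le1$.

An assumption *implies* a property if all its mechanisms, on all domains, have it. The properties are linear, so they then hold throughout $\overline{\mathcal A}$.

**Theorem 1 (Classification theorem)** Let $\mathcal A$ be a general assumption. Understand 'learnable' to mean learnable on every missing-data domain.

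1. The joint distribution is learnable if and only if $\mathcal A$ implies MAR or implies CC.
2. The distributions of single variables are learnable if and only if $\mathcal A$ implies one of MAR, CC, AC$_1$ and SR$_1$.
3. If $\overline{\mathcal A}$ is also closed under (G5), the marginal distributions of at most $t$ variables are learnable if and only if $\mathcal A$ implies one of MAR, CC and AC$_t$.

Suppose also that the assumption allows independent mechanisms on disjoint parts of a fact. Then the failure can be made almost total.

**Corollary 1** Let $\mathcal A$ be general, implying neither MAR nor CC, and let $\overline{\mathcal A}$ be closed under such products. For every $\eta\in(0,1/2)$ there are a domain, an event $F$, a positive $P'$ and a positive MCAR mechanism with the following property.

Consider any interval estimator of the probability of $F$ whose asymptotic coverage is at least $1-\alpha$ for every positive distribution and regular sequence. On data generated by $P'$ and that mechanism, its interval contains $[\eta,1-\eta]$ with asymptotic probability at least $1-2\alpha$.

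### 3.1 Significance of the Classification

The properties in part 3 justify the three textbook treatments of missing data: ignoring the mechanism in the likelihood, deleting incomplete records, and using the cases available for each marginal. The theorem says that these exhaust the possibilities, however the assumption is formulated and whatever estimator is used. The extra case in part 2 uses the records in which a variable appears alone. In every case, the quantity of interest is learnt by discarding data until what is left is MAR.

The theorem can be applied by inspecting a single mechanism. Take CCMV on two variables, with $\varphi_{\{1\}}=\varphi_{\{1,2\}}=1$ and $\varphi_{\{2\}}=\varphi(y_1)$ non-constant. The patterns $\emptyset$, $\{1\}$ and $\{1,2\}$ each have probability $1/(3+\varphi(y_1))$, which violates all four properties. Thus CCMV identifies the entire distribution when the mechanism is fixed, but does not in general determine even the mean of one binary variable when the mechanism changes.

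### 3.2 Comparison with Earlier Work

Gill et al. (1997) showed that CAR can explain any distribution of discrete observations, and Molenberghs et al. (2008) that every non-MAR model has a MAR counterpart with the same fit. These facts do not single out CAR, since other assumptions are also untestable and identifying. Theorem 2 supplies the missing uniqueness. The closest statement we know of is by Guerdjikova and Nehring (2014), who use a pooling axiom to characterise a rule for weighting sources that is formally the maximiser of the CAR likelihood.

For a fixed mechanism, Nabi et al. (2020) give a complete graphical criterion for identifying the joint law of facts and missingness indicators, and Guo and Nabi (2026) develop further identification algorithms. Theorem 3 concerns $P$ alone and changing mechanisms. Mathur et al. (2026) characterise the causal structures that produce MAR, and Morikawa et al. (2026) give conditions beyond MAR under which a MAR analysis remains valid. Theorem 1 differs from these results in ranging over assumptions of any form and over all estimators.

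The passage to convex hulls in Lemma 1 is familiar from arbitrarily varying channels (Blackwell et al., 1960). Inference under heterogeneous selection is studied by Epstein et al. (2016).

## 4. Assumptions on a Fixed Domain

The results of this section use none of (G1)–(G5).

### 4.1 Untestable Assumptions

Fix any domain. Let $\mathcal W^\circ$ be its non-singleton observations. A mechanism is determined by its *components* $K_w:=K(w|\cdot)$, $w\in\mathcal W^\circ$. For vectors $x,f\in\mathbb R^{\mathcal Y}$, write $x(f):=\sum_yx(y)f(y)$.

An assumption is *untestable* if the laws $PK$, with $K\in\mathcal A$, are dense among all laws on $\mathcal W$. It is *weighted CAR* if there are fixed functions $\tau_w$, positive on $w$ and zero elsewhere, such that every $K\in\mathcal A$ has components $K_w=\alpha_w\tau_w$ for some numbers $\alpha_w$. CAR, which is MAR on missing-data domains, is the case $\tau_w=\mathbb I_w$.

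**Lemma 2** Under a weighted CAR assumption, $P$ is learnable.

*Proof.* We use the usual likelihood for the mechanism (see Sun & Tchetgen Tchetgen, 2018). Let $Q=PK$, with $P$ and $K\in\overline{\mathcal A}$ positive. The function
$$\alpha\mapsto\sum_{w\in\mathcal W^\circ}Q(w)\log\alpha_w+\sum_yQ(\{y\})\log\Big(1-\sum_{w\in\mathcal W^\circ}\alpha_w\tau_w(y)\Big)$$
is strictly concave. At the true $\alpha$, its partial derivatives are $P(\tau_w)-P(\tau_w)=0$. So $Q$ determines $K$, and then $P(y)=Q(\{y\})/K(\{y\}|y)$. Apply Lemma 1. $\square$

**Theorem 2** Let $\mathcal A$ be untestable, and let $\overline{\mathcal A}$ contain a positive mechanism. Then $P$ is learnable if and only if $\mathcal A$ is weighted CAR. Otherwise, Lebesgue-almost every $P$ is confounded with a different distribution. If $\overline{\mathcal A}$ contains a positive CAR mechanism, then $P$ is learnable if and only if $\mathcal A$ implies CAR.

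*Proof.* Sufficiency is Lemma 2. By untestability and compactness, every law on $\mathcal W$ equals $PK$ for some $P$ and $K\in\overline{\mathcal A}$.

Apply this to a law whose support is the singletons. The corresponding $P$ is positive, so $\overline{\mathcal A}$ contains the mechanism with all components zero. Next apply it to a law whose support is the singletons and one $w\in\mathcal W^\circ$. This gives a mechanism whose only non-zero component, call it $\tau_w$, is at $w$.

Fix positive $P$ and $K\in\overline{\mathcal A}$. For $x\in\mathbb R^{\mathcal Y}$ near $P$, put
$$L_w^x:=\tfrac12K_w+\frac{P(K_w)-\frac12x(K_w)}{x(\tau_w)}\,\tau_w .$$
The coefficient of $\tau_w$ is positive, and $x(L^x_w)=P(K_w)$. By convexity, for small $\epsilon>0$ both $(\epsilon K_w)_w$ and $(\epsilon L^x_w)_w$ are the components of positive mechanisms in $\overline{\mathcal A}$. Consider the equations
$$x(y)\Big(1-\epsilon\sum_wL^x_w(y)\Big)=P(y)\Big(1-\epsilon\sum_wK_w(y)\Big),\qquad y\in\mathcal Y,$$
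where sums over $w$ run over $\mathcal W^\circ$. At $\epsilon=0$ the solution is $x=P$, and the Jacobian in $x$ is the identity. The implicit function theorem gives a solution near $P$ for small $\epsilon>0$. Summing over $y$ shows that it is a mass function. The two mechanisms therefore confound $x$ with $P$.

If $x=P$, the equations reduce to
$$\sum_w\frac{P(K_w)}{P(\tau_w)}\,\tau_w=\sum_wK_w. \tag{1}$$

Suppose now that the distributions confounded with no other form a set of positive measure. For each positive $K\in\overline{\mathcal A}$, Equation (1) holds on that set. It is rational and homogeneous of degree zero in $P$, so it holds for every real vector $P$ at which its denominators are non-zero.

Group the observations into classes with proportional $\tau_w$. A class $\mathcal C$, with representative $\tau$, contributes $\tau P(K_{\mathcal C})/P(\tau)$ to (1), where $K_{\mathcal C}:=\sum_{w\in\mathcal C}K_w$. Multiply (1) by $P(\tau)$, and approach a point of the hyperplane $P(\tau)=0$ that lies on the hyperplane of no other class. We obtain $P(K_{\mathcal C})=0$ there. Such points are dense in the hyperplane, so $K_{\mathcal C}$ is proportional to $\tau$.

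But $K_{\mathcal C}$ is positive on the union of the sets in $\mathcal C$, while $\tau$ vanishes outside their intersection. Hence $\mathcal C$ has one member $w$, the function $\tau_w$ is positive on $w$, and $K_w$ is proportional to it. Positive mechanisms are dense in $\overline{\mathcal A}$, so $\mathcal A$ is weighted CAR. Together with Lemma 1, this proves the first two statements. Finally, one positive CAR mechanism forces every $\tau_w$ to be constant on $w$. $\square$

CCMV, permutation missingness, itemwise conditionally independent nonresponse and pattern graphs are untestable and admit MCAR. On any domain where one of them allows a non-MAR mechanism, it loses identification at almost every $P$.

### 4.2 Graphical Assumptions

Fix a missing-data domain, and let $R_j\in\{-1,1\}$ indicate whether $Y_j$ is shown. A *missingness graph* gives each $R_j$ parents among the variables and the other indicators, with no directed cycle among the indicators. Its assumption consists of all products $\prod_jK_j(R_j|\text{parents})$.

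Its *merged graph* has vertex set $[n]$, with an arc $i\to j$ whenever $Y_i$ or $R_i$ is a parent of $R_j$. Loops count as cycles.

**Theorem 3** Under a missingness graph, $P$ is learnable if and only if the merged graph is acyclic.

*Proof.* If it is acyclic, number the variables so that all arcs go forwards. Then $\Pr(R_1=\dots=R_j=1|y)$ depends only on $y_1,\dots,y_{j-1}$. This is a linear property, so it holds on $\overline{\mathcal A}$. Consequently $P(y_j|y_1,\dots,y_{j-1})$ is the corresponding conditional probability among records showing the first $j$ variables. Apply Lemma 1.

Otherwise take a simple cycle, and choose for each of its arcs one parent relation that produces it. Let $T$ be the set of tails of the arcs whose chosen parent is a variable. It is nonempty, because the indicators form no cycle. For $j$ on the cycle, let $\sigma(j)$ be the first member of $T$ reached by taking one or more steps backwards from $j$. Then $\sigma$ permutes $T$.

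Choose a positive product distribution $P$ and mean-zero functions $x_i=x_i(y_i)\in\{-1,1\}$. For each $s\in\{-1,1\}^n$, consider the mechanism with $R_j=s_jx_{\sigma(j)}$ on the cycle and $R_j=s_j$ elsewhere. It belongs to $\mathcal A$, since each indicator on the cycle is a function of its chosen parent.

For fixed $y$, the map $s\mapsto R$ is a bijection. Mixing these mechanisms with weights $2^{-n}(1+\epsilon\prod_{j\in T}s_j)$, for $0\le\epsilon<1$, therefore gives
$$K^\epsilon(R|y)=2^{-n}\Big(1+\epsilon\prod_{j\in T}R_jx_j\Big).$$
Put $P':=P\cdot(1+\epsilon\prod_{j\in T}x_j)$. Then $PK^\epsilon=P'K^0$: the two products agree if all of $T$ is shown, and both average to zero otherwise. Take $\epsilon>0$ and apply Lemma 1. $\square$

The acyclic models have the sequential form studied by Zhou et al. (2010). Example 1 is a cycle of length two.

## 5. Derivation of the Classification

The core of Theorem 1 is the following statement. Let $K_\lambda$ hide each variable independently with probability $\lambda$.

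**Proposition 1** Let $\mathcal A$ be general, and suppose that it implies none of MAR, CC, AC$_t$ and SR$_t$. Then there is an $M$ such that, for every $\lambda\in(0,1)$, there are positive $P,P'$ on $\{0,1\}^M$ and a positive $K\in\overline{\mathcal A}$ with $PK=P'K_\lambda$ and
$$P(Y_1=\dots=Y_t=1)\ne P'(Y_1=\dots=Y_t=1).$$

We know almost nothing about the mechanisms that violate the four properties. The plan is to place many copies of them on blocks of a larger domain, and to show that the copies span enough directions to imitate a change in $P$.

### 5.1 Contrasts

A *contrast* on $k$ variables is a function
$$u(G):=K(G|z)-K(G|z'),\qquad G\subseteq[k],$$
where $K\in\overline{\mathcal A}$ and the facts $z,z'$ differ only in their first coordinate. By changing one coordinate at a time and using (G2), each failure in Proposition 1 is witnessed by a contrast.

- **(C1)** Not MAR: $u(G)\ne0$ for some $G\ni1$.
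- **(C2)** Not CC: $u(\emptyset)\ne0$.
- **(C3)** Not AC$_t$: $\sum_{G\supseteq S}u(G)\ne0$ for some $S$ with $|S|\le t$.
- **(C4)** Not SR$_t$: $u([k]\setminus S)\ne0$, where either $S=\{1\}$, or $1\notin S$ and $|S|\le t$.

In (C3) we used that, by inclusion–exclusion, 'shown' may be replaced by 'hidden' in AC$_t$.

On the domain $\{0,1\}^M$, let $\mathcal V$ be the linear span of the differences of members of $\overline{\mathcal A}$.

**Lemma 3** Let $\mathcal A$ be general.

1. Let $u$ be a contrast on $k$ variables, and let $B_0,\dots,B_k\subseteq[M]$ be disjoint, with $B_1,\dots,B_k$ nonempty. For every real function $f$ of $y_{B_1}$, the space $\mathcal V$ contains
$$D(H|y):=f(y_{B_1})\sum_{G\subseteq[k]}u(G)\,\mathbb I\Big[H=B_0\cup\bigcup_{j\in G}B_j\Big].$$
2. If $D\in\mathcal V$ and $0<\lambda<1$, then $K_\lambda+\epsilon D\in\overline{\mathcal A}$ for all small $\epsilon$.

*Proof.* Let $F\subseteq\{0,1\}^{B_1}$. Recode the first variable by the map on $\{0,1\}^{B_1}$ that equals $z_1$ on $F$ and $z_1'$ elsewhere. Recode each other variable $j$ by the constant map $z_j$ on $\{0,1\}^{B_j}$. Split the variables into bits, add those of $B_0$ as always hidden and the remaining ones as always shown, and reorder. This gives $K^F\in\overline{\mathcal A}$. The difference $K^F-K^\emptyset$ is $D$ for $f=\mathbb I_F$, and part 1 follows by linearity.

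For part 2, take a relative interior point of $\overline{\mathcal A}$ and average it over all flips of the bits. By (G1), the result $K^\circ$ is again a relative interior point, and it is MCAR. Since $K_\lambda$ is positive, it is a mixture of $K^\circ$, with positive weight, and another MCAR mechanism. So it too is in the relative interior. $\square$

### 5.2 A Distribution with a Threshold Property

We need a feature of $P$ that is visible in any $t$ variables and invisible in fewer. The motivation is threshold secret sharing (Shamir, 1979). We obtain a version with full support from the classical relation between the beta-binomial model and orthogonal polynomials (see Diaconis et al., 2008).

Let $\Theta$ be uniform on $[0,1]$. Given $\Theta$, let $Y_1,\dots,Y_M$ be independent Bernoulli variables with mean $\Theta$. Their joint law $P$ is positive. Let $\ell$ be a polynomial of degree $t$ orthogonal on $[0,1]$ to all polynomials of lower degree, and put
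$$h_O:=\mathbb E[\ell(\Theta)|Y_O],\qquad \kappa_r:=\frac{r(r-1)\cdots(r-t+1)}{(r+2)(r+3)\cdots(r+t+1)}.$$

**Lemma 4**

1. If $|O|<t$, then $h_O=0$.
2. If $B\cap O=\emptyset$, then $\mathbb E[h_B|Y_O]=\kappa_{|B|}h_O$.
3. If $t\le b\le|O|$, the average of $h_B/\kappa_b$ over the subsets $B\subseteq O$ of size $b$ is $h_O/\kappa_{|O|}$.

*Proof.* Put $r:=|O|$ and $s:=\sum_{i\in O}Y_i$. The conditional mean given $\Theta$ of any function of $Y_O$ is a polynomial of degree at most $r$. For $r<t$ it is orthogonal to $\ell$, which proves part 1.

Consider the operator $Uf:=\mathbb E\big[\mathbb E[f(\Theta)|Y_O]\,\big|\,\Theta\big]$, which is self-adjoint on $L^2[0,1]$. Since
$$\mathbb E[\Theta^j|Y_O]=\frac{(s+1)\cdots(s+j)}{(r+2)\cdots(r+j+1)},$$
it preserves the polynomials of degree at most $j$, for every $j$. Hence $U\ell$ is a multiple of $\ell$. Comparing leading coefficients gives
$$\mathbb E[h_O|\Theta]=\kappa_r\ell(\Theta).$$
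Part 2 follows by conditional independence. In part 3, both sides are functions of $s$ with conditional mean $\ell(\Theta)$. They coincide because the polynomials $\theta^s(1-\theta)^{r-s}$ are linearly independent. $\square$

### 5.3 The Confounding Mechanism

*Proof of Proposition 1.* Choose witnesses for (C1)–(C4), each on at most $n$ variables. Put $M:=(n+2)(t+2n)$, and take $P$ from Section 5.2.

For a contrast $u$ on $k$ variables, call integers $b=(b_0,\dots,b_k)$ *admissible* if $b_0\ge0$, $b_1\ge t$, $b_2,\dots,b_k\ge1$, and their sum is at most $M$. Write $b_G:=\sum_{j\in G}b_j$.

In Lemma 3, take $f=h_{B_1}/\kappa_{b_1}$ and average $D$ over all choices of blocks of these sizes. Call the result $D_{u,b}\in\mathcal V$. Fix $H$, of size $m$. A set $G$ contributes only when $b_0+b_G=m$, and it then produces $H$ with probability $\binom Mm^{-1}$. Given that it does, $B_1$ is a uniform $b_1$-subset of $H$ if $1\in G$, and of $O$ otherwise. For $m\le M-t$, Lemma 4 gives
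$$\mathbb E[D_{u,b}(H|Y)\,|\,Y_O]=\binom Mm^{-1}g_{u,b}(m)\,h_O, \tag{2}$$
where
$$g_{u,b}(m):=\sum_{\substack{G\ni1\\ b_0+b_G=m}}u(G)+\frac1{\kappa_{M-m}}\sum_{\substack{G\not\ni1\\ b_0+b_G=m}}u(G).$$
For $m>M-t$ only sets $G\ni1$ contribute, and both $h_O$ and the left side of (2) vanish.

We claim that the vectors $g_{u,b}$ span all functions on $\{0,\dots,M-t\}$. Let $c$ be orthogonal to them. Put $e(m):=c(m)/\kappa_{M-m}$ for $m\le M-t$, and extend $c$ by zero up to $M$. Then, for every contrast and admissible $b$,
$$\sum_{G\ni1}u(G)\,c(b_0+b_G)+\sum_{G\not\ni1}u(G)\,e(b_0+b_G)=0. \tag{3}$$
We prove that $c=0$ in four steps, one for each witness. The first two use the differencing method of the Darmois–Skitovich theorem (see Kagan et al., 1973). Write $\Delta$ for the forward difference, and $J$ for the set of integers in $[t+n,M-t-n]$.

**Step 1.** Take $u$ from (C1). Let $G_0$ be maximal among the sets that contain $1$ and have $u(G_0)\neq0$, and put $q:=|G_0|$. Take the forward difference of (3) in each $b_j$, $j\in G_0$, starting from $b_1=t$ and $b_2=\dots=b_k=1$.

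This removes the terms with $G\not\supseteq G_0$. Those with $G\supsetneq G_0$ have coefficient zero. Varying $b_0$, we obtain $\Delta^qc(m)=0$ for $t+q-1\le m\le M-k$. So $c$ agrees on $J$ with a polynomial $C$ of degree less than $n$.

**Step 2.** Take $u$ from (C2). For each $j\in[k]$, take the difference of (3) along the move $(b_0,b_j)\mapsto(b_0+1,b_j-1)$, starting from $b_1=t+1$ and $b_2=\dots=b_k=2$.

The $j$th difference removes all terms with $j\in G$, so only $G=\emptyset$ survives. Thus $\Delta^ke(m)=0$ for $0\le m\le M-t-2k+1$. So $e$ agrees on $\{0,\dots,M-t-n\}$ with a polynomial $E$ of degree less than $n$.

**Step 3.** On $J$ we have
$$C(m)\prod_{i=0}^{t-1}(M-m+2+i)=E(m)\prod_{i=0}^{t-1}(M-m-i).$$
Since $|J|>t+n$, this is a polynomial identity. The two products have the same degree and leading coefficient, and no common root. If $E\ne0$, then $C$ and $E$ therefore have a common degree $d\ge t$ and a common leading coefficient.

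Take $u$ from (C3), and let each of $b_0,\dots,b_k$ range over $\{t+n,\dots,t+2n\}$. These choices are admissible, and all arguments in (3) lie in $J$. With $C,E$ in place of $c,e$, its left side is a polynomial of degree less than $n$ that vanishes on this grid, so it is identically zero. Its part of degree $d$ gives
$$\sum_Gu(G)(b_0+b_G)^d=0.$$
For $|S|\le t$, the coefficient of $b_0^{d-|S|}\prod_{j\in S}b_j$ is a positive multiple of $\sum_{G\supseteq S}u(G)$. This contradicts (C3). Hence $E=0$, and $c(m)=e(m)=0$ for $m\le M-t-n$.

**Step 4.** Take $u$ and $S$ from (C4), with $S$ minimal. The condition on $S$ passes to its subsets, so $u(G)=0$ whenever $G\supsetneq[k]\setminus S$. Let $t\le r<t+n$. Put $b_j=t+n$ for $j\in[k]\setminus S$. Give the blocks in $S$ their least admissible sizes, so that $b_S\le t$, and put
$$b_0:=M-r-(t+n)(k-|S|).$$
This is admissible. If $G\not\supseteq[k]\setminus S$, then $b_0+b_G\le M-t-n$, and its term in (3) vanishes by Step 3. The only remaining term has $G=[k]\setminus S$ and argument $M-r$. Hence $c(M-r)=0$, and the claim is proved.

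Some linear combination of the $g_{u,b}$ therefore equals $\binom Mm\lambda^m(1-\lambda)^{M-m}$. By (2), the same combination $D\in\mathcal V$ of the $D_{u,b}$ satisfies
$$\mathbb E[D(H|Y)\,|\,Y_O]=K_\lambda(H)\,h_O\quad\text{for every }H.$$
For small $\epsilon>0$, put
$$K:=K_\lambda+\epsilon D,\qquad P':=P\cdot(1+\epsilon h_{[M]}).$$
The mechanism $K$ is positive, and it belongs to $\overline{\mathcal A}$ by Lemma 3. Since $\mathbb E\ell(\Theta)=0$, $P'$ is a positive mass function. Both $PK$ and $P'K_\lambda$ give the observation $(H,y_O)$ the probability
$$K_\lambda(H)P(y_O)\big(1+\epsilon h_O(y_O)\big).$$
Finally, the two probabilities of $Y_1=\dots=Y_t=1$ differ by $\epsilon\,\mathbb E[\ell(\Theta)\Theta^t]\ne0$. $\square$

*Proof of Theorem 1.* For sufficiency, MAR is covered by Lemma 2. Under CC, the complete records have law $P$. Under AC$_t$, a set of at most $t$ variables has its true marginal among the records that show it. Under SR$_1$, a variable has its true marginal among the records that show it alone. These statements hold on $\overline{\mathcal A}$, so Lemma 1 applies.

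For necessity we use Proposition 1 and Lemma 1. Part 2 is the case $t=1$.

For part 1, suppose that $\mathcal A$ implies neither MAR nor CC, and let $t$ be the number of variables of one of its non-MAR mechanisms. On $t$ variables, AC$_t$ implies MCAR and SR$_t$ implies MAR. So $\mathcal A$ implies none of the four properties.

For part 3, it suffices to show that under (G5) an assumption implying SR$_t$ implies MAR. Take any contrast $u$ and any set $S\ni1$. Fix all variables but the first by recoding, and delete those outside $S$. By SR$_t$, the probability of hiding all the remaining variables is constant, so $\sum_{G\supseteq S}u(G)=0$. Downward induction on $S$ gives $u(S)=0$ for every $S\ni1$. No contrast satisfies (C1), so MAR holds. $\square$

*Proof of Corollary 1.* Take $P\ne P'$ and $K$ from the proof of part 1. The $L$-fold products of $P$ and $P'$ are confounded by the $L$-fold products of $K$ and $K_\lambda$. For large $L$, the law of large numbers gives an event with probability below $\eta$ under the first and above $1-\eta$ under the second. By Lemma 1, under their common law of observations the interval contains each of these two numbers with asymptotic probability at least $1-\alpha$. $\square$

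### 5.4 Requirements Discussed

Some restriction on the assumption is needed for a result such as Theorem 1. The next example, which adapts the additive model of Hirano et al. (2001), shows that splitting cannot be dropped.

**Example 3** Let $\mathcal A$ consist of the AC$_1$ mechanisms for which $\pi(y):=K(\emptyset|y)$ is a sum of functions of single variables. It is closed and convex, contains MCAR, and satisfies (G1), (G2) and (G4). It implies neither MAR nor CC: on $\{-1,1\}^2$, give each of $\emptyset$ and $\{1,2\}$ probability $(2+y_1)/8$, and each other pattern $(2-y_1)/8$.

Yet $P$ is learnable. Confounded distributions have the same single-variable marginals and satisfy $P\pi=P'\pi'$ pointwise. Hence
$$0=\sum_y(P'-P)(\pi-\pi')=\sum_yP\,(\pi-\pi')^2/\pi',$$
and $P=P'$. This assumption depends on how the information is divided into columns. $\diamond$

## 6. Conclusions

Zaffalon and Miranda (2009) argued that an IP should be allowed to change between units, and asked for general assumptions between CAR and ignorance. Theorem 1 determines when such an assumption can lead to precise knowledge of the distribution: only if it is MAR, or justifies deleting incomplete records. Otherwise reliable inference must remain imprecise on some domain, even when the data are in fact MCAR. Theorems 2 and 3 give the corresponding answers for untestable and for graphical assumptions.

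These results leave room for assumptions that narrow the bounds without closing them, and for identification through a parametric model for $P$. They also rely on the changes being unrecorded and unrestricted: if the doctor is known in Example 1, each doctor's records can be analysed separately. It remains open to classify the learnable assumptions without (G3), and to describe the intervals that remain when learning fails.

## Appendix A. Proof of Lemma 1

For part 1, fix $\epsilon>0$. For each $i$, choose a finitely supported distribution on $\mathcal A$ whose mean is within total variation $\epsilon2^{-i}$ of $K$ at every fact. Draw the $K_i$ independently from these distributions. By the strong law for bounded independent variables, their averages converge to $K$, so the sequence is almost surely regular. Fatou's lemma gives $\liminf_N\Pr(F_N)\ge\beta$ under this mixture. For every $N$, its law of observations is within $\epsilon$ of $(PK)^{\otimes N}$. Let $\epsilon\to0$.

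For part 2, apply part 1 to the events that a consistent estimator is near $\psi(P)$, and near $\psi(P')$. If $P,P'$ are confounded, the estimator converges to both values under the same law, so they are equal.

Conversely, suppose that $\psi$ agrees on confounded pairs. We may assume that $\overline{\mathcal A}$ has a positive member, since otherwise no sequence is regular. Let $\mu(P,K)$ be the least of the numbers $P(y)$ and $K(w|y)$, $y\in w$. Let $\hat Q_N$ be the empirical law of the observations. Choose positive $\hat P$ and $\hat K\in\overline{\mathcal A}$ to minimise
$$\|\hat Q_N-\hat P\hat K\|_1+\frac{N^{-1/4}}{\mu(\hat P,\hat K)}.$$
The minimum exists by compactness of the sublevel sets.

Let $\bar K_N$ be the average of $K_1,\dots,K_N$. By regularity, $\mu(P,\bar K_N)\ge\gamma$ for some $\gamma>0$ and all large $N$. By Chebyshev's inequality, $\|\hat Q_N-P\bar K_N\|_1\le N^{-1/4}$ with probability tending to one. On that event,
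$$\mu(\hat P,\hat K)\ge\frac{\gamma}{1+\gamma},\qquad\|\hat P\hat K-P\bar K_N\|_1\le\Big(2+\frac1\gamma\Big)N^{-1/4}.$$
On the compact set where $\mu\ge\gamma/(1+\gamma)$, equal laws give equal values of $\psi$. By compactness and continuity, close laws give uniformly close values. Hence $\psi(\hat P)\to\psi(P)$ in probability. $\square$

## References

Blackwell, D., Breiman, L., & Thomasian, A. J. (1960). The capacities of certain channel classes under random coding. *Annals of Mathematical Statistics*, 31.

Chen, Y.-C. (2022). Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics*, 50.

Diaconis, P., Khare, K., & Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23.

Epstein, L. G., Kaido, H., & Seo, K. (2016). Robust confidence regions for incomplete models. *Econometrica*, 84.

Gill, R. D., van der Laan, M. J., & Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*. Springer.

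Guerdjikova, A., & Nehring, K. (2014). Weighing experts, weighing sources: the diversity value. Working paper.

Guo, A., & Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

Hirano, K., Imbens, G. W., Ridder, G., & Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69.

Kagan, A. M., Linnik, Yu. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association*, 88.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Mathur, M. B., Zhang, W., Seaman, S., Bhattacharya, R., & Shpitser, I. (2026). A mechanistic characterization of missingness at random. arXiv:2611.22022.

Mohan, K., Pearl, J., & Tian, J. (2013). Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*.

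Molenberghs, G., Beunckens, C., Sotto, C., & Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society B*, 70.

Morikawa, K., Kano, Y., & Sugasawa, S. (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Nabi, R., Bhattacharya, R., & Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. In *Proceedings of ICML*.

Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine*, 16.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

Sadinle, M., & Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

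Sun, B., & Tchetgen Tchetgen, E. J. (2018). On inverse probability weighting for nonmonotone missing at random data. *Journal of the American Statistical Association*, 113.

Zaffalon, M., & Miranda, E. (2009). Conservative inference rule for uncertain reasoning under incompleteness. *Journal of Artificial Intelligence Research*, 34. arXiv:1401.3471.

Zhou, Y., Little, R. J. A., & Kalbfleisch, J. D. (2010). Block-conditional missing at random models for missing data. *Statistical Science*, 25.
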